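\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\Xopt}{\mathcal X_\star}
\newcommand{\Sopt}{\mathcal S_\star}
\newcommand{\Zopt}{\mathcal Z_\star}
\newcommand{\Xsc}{X_{\mathrm{sc}}}
\newcommand{\Ssc}{S_{\mathrm{sc}}}
\newcommand{\Zsc}{Z_{\mathrm{sc}}}
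\newcommand{\PR}{\mathsf P}
\newcommand{\PN}{\mathsf P^\perp}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rb}{rb}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\OPT}{OPT}

\title{A Direct Proof of Benign Degeneracy\\ in Exact Boolean Moment--SOS Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact Moment--SOS relaxation of a polynomial on $\{\pm1\}^n$ usually has many optimal certificates, some of which are not strictly complementary. Kang recently proved that this degeneracy is benign. If the moment optimum is unique and of rank one, and some certificate is strictly complementary, then the Douglas--Rachford residual obeys an error bound around the whole optimal set. It follows that ADMM, sGS--ADMM, and PDHG converge eventually linearly. For generic objectives the hypotheses hold at all uniquely rank-one exact orders.

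We give a short, elementary proof of this theorem. The unit diagonal of the moment matrix bounds the primal error by the residual, and a diagonal correction then produces a nearby optimal certificate. The resulting error bound is explicit and holds at every matrix, so the linear rates start at the first iteration. The argument does not need Kang's abstract rigidity theorem, for which we also give a short proof.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Problem statement.}
Let $f$ be a real multilinear polynomial in $n$ variables, and let
\[
 \OPT(f):=\min_{x\in\{\pm1\}^n}f(x).
\]
The order-$d$ Moment--SOS relaxation \cite{Las01,Par03} bounds $\OPT(f)$ from below by a semidefinite program (SDP). Its primal variable is a moment matrix $X$, and its dual variable is the Gram matrix $S$ of a sum-of-squares certificate. We consider orders at which the only primal optimum is a rank-one matrix $X_\star=uu^\top$, and we study how fast splitting methods solve the SDP.

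\paragraph{Degenerate but benign.}
Linear rates for splitting methods are known when the iterates converge to a strictly complementary solution \cite{KJY25,Jia26,DLY26}. For $d\ge2$ this cannot be guaranteed, because a strictly complementary certificate always comes with others of lower rank. Kang \cite{Kan26} showed that the rank of the limit does not matter. That proof first establishes the equivalence of five properties of the Douglas--Rachford (DR) residual for general SDPs, called \emph{residual-field rigidity}, and then verifies one of them on the cube. It uses the derivative of the semidefinite projection, Sylvester equations, decompositions of normal cones, and a contradiction argument along a sequence of moving base points.

\paragraph{Main message: estimate the moment matrix first.}
None of these tools is needed for the Boolean theorem. A point with DR residual $\eps$ encodes matrices $X,S\succeq0$ that satisfy $XS=0$ and are feasible up to $\eps$. Pairing with a strictly complementary certificate $\Ssc$ gives $\ip X{\Ssc}=O(\eps)$. In a general SDP this only places $X$ within $O(\sqrt\eps)$ of the optimum. But a feasible moment matrix has entries in $[-1,1]$, while $X_\star$ has entries $\pm1$. So the entrywise errors have known signs and cannot cancel, and we get $X-X_\star=O(\eps)$. Now $XS=0$ gives $Su=O(\eps)$. After restoring feasibility, we adjust the diagonal of $S$ so that $Su=0$, and mix in a little of $\Ssc$. The result is an optimal certificate within $O(\eps)$ of $S$.

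\begin{theorem}[Benign degeneracy, informal]\label{thm:informal}
Suppose a Boolean moment relaxation has a unique rank-one optimum and a strictly complementary certificate. Then, on every bounded set, the distance to the DR fixed-point set is at most a constant times the DR residual. For all admissible steps and all starting points, ADMM, sGS--ADMM, and PDHG converge linearly, whatever the rank of the limiting certificate. For all $f$ outside a lower-dimensional semialgebraic set, the two hypotheses hold at every exact order.
\end{theorem}

The precise statements are Corollaries~\ref{cor:boolean}, \ref{cor:admm}, \ref{cor:pdhg} and Theorem~\ref{thm:generic}. They contain, in the same order, Theorem~4.3, Corollaries~5.1 and~5.2, and Theorem~6.3 of \cite{Kan26}, which together form its main theorem.

\paragraph{Contributions.}
The qualitative theorem is Kang's. We add the following.
\begin{enumerate}[label=(\Roman*),leftmargin=2.6em]
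\item \textbf{A direct error bound} (\S\ref{sec:boolean}). The proof is the three-step estimate above, with no derivatives, limits, or compactness. Its constant is explicit, as conjectured in \cite[\S7]{Kan26}. It also covers moment matrices indexed by all monomials, a case left open there.
\item \textbf{Shorter deductions of rates and genericity} (\S\ref{sec:algorithms} and \S\ref{sec:generic}). PDHG is treated in its own variables. The exceptional objectives are the relative boundaries of finitely many convex cones.
\item \textbf{A short proof of rigidity} (Appendix~\ref{app:rigidity}). The same lemmas give the full five-way equivalence \cite[Theorem~3.2]{Kan26}. Theorem~\ref{thm:informal} does not depend on this appendix.
\end{enumerate}

\paragraph{Organization.}
We set up the relaxation in \S\ref{sec:setup} and prove three general lemmas in \S\ref{sec:residual}. Appendix~\ref{app:related} reviews earlier work and records the origin of each ingredient. No result of \cite{Kan26} is used in any proof.

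\paragraph{Notation.}
We write $\Sym^N$ for the symmetric $N\times N$ matrices with the trace inner product, and $\Sym^N_+$ for the positive semidefinite (PSD) cone. Unmarked norms and distances are Frobenius or Euclidean, and $\dagger$ denotes the pseudoinverse. For a convex set, $\ri$ is the relative interior and $\rb$ is the closure minus the relative interior. Every $Z\in\Sym^N$ is uniquely $Z_+-Z_-$ with $Z_\pm\succeq0$ and $Z_+Z_-=0$. The maps $Z\mapsto Z_\pm$ are $1$-Lipschitz. They have one-sided directional derivatives everywhere and are differentiable at nonsingular matrices \cite{SS02}.

\section{Exact Boolean Relaxations}\label{sec:setup}

\paragraph{The moment SDP.}
Fix $1\le d\le n$ with $\deg f\le2d$. Let $b_d(x)\in\R^N$ list the monomials $x^A=\prod_{i\in A}x_i$ with $|A|\le d$. The \emph{moment matrices} are the $X\in\Sym^N$ of the form $X_{A,B}=y_{A\triangle B}$ with $y_\emptyset=1$. Write this affine space as $\{X:\cA X=b\}$ for any surjective $\cA:\Sym^N\to\R^m$. Choose any $C\in\Sym^N$ with $b_d^\top Cb_d=f$ on the cube. The relaxation and its dual are
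\begin{equation}\label{eq:sdp}
 \min\{\ip CX:\cA X=b,\ X\succeq0\},\qquad
 \max\{b^\top\lambda:\ S=C-\cA^*\lambda\succeq0\}.
\end{equation}
Let $\Xopt$ be the primal optimal set and $\Sopt$ the set of optimal slacks $S$. The primal feasible set is compact, and it contains $I$ and every $b_d(x)b_d(x)^\top$ with $x\in\{\pm1\}^n$. By Slater's theorem, both problems attain a common value $p_d(f)\le\OPT(f)$. The order $d$ is \emph{exact} if equality holds.

\paragraph{Certificates.}
A matrix $S\succeq0$ is a feasible slack of value $c$ if and only if
\begin{equation}\label{eq:sos}
 b_d(x)^\top S\,b_d(x)=f(x)-c\qquad\text{for all }x\in\{\pm1\}^n.
\end{equation}
Indeed, by comparing coefficients, \eqref{eq:sos} says that $\ip{C-S}X=c$ for every moment matrix $X$. This means that $C-S=\cA^*\lambda$ with $b^\top\lambda=c$. Taking $X=I$ shows that all optimal slacks have trace $\tr C-p_d(f)$, so $\Sopt$ is compact.

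A feasible matrix of rank one has unit diagonal, so it is $uu^\top$ for a sign vector $u$. If it is optimal, then every $S\in\Sopt$ satisfies $Su=0$, and $S$ is \emph{strictly complementary} when its rank is $N-1$. Thus the hypotheses of Theorem~\ref{thm:informal} imply the following assumption, which makes sense for any pair \eqref{eq:sdp} with $N\ge2$.

\begin{assumption}[Unit diagonal and one anchor]\label{ass:main}
Every solution of $\cA X=b$ has unit diagonal. There are $u\in\{\pm1\}^N$ and $\Ssc\in\Sopt$ such that $X_\star:=uu^\top\in\Xopt$ and $\ker\Ssc=\R u$.
\end{assumption}

\paragraph{Certificates of lower rank.}
The following observation from \cite[\S2]{Kan26} shows that the limit can fail to be strictly complementary. Let $d\ge2$, $u=b_d(a)$, and $s=a_1a_2$. The polynomials $1-sx_1x_2$ and $x_1-sx_2$ vanish at $a$, and their squares agree on the cube. The difference of the two Gram matrices is nonzero and traceless, annihilates $u$, and represents the zero function. Moving from $\Ssc$ in this direction, we stay in $\Sopt$ until the rank drops.

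\section{The Douglas--Rachford Residual}\label{sec:residual}

In this section \eqref{eq:sdp} is any SDP pair with $\cA$ surjective. We assume that it has a \emph{KKT pair}, meaning a feasible $X$ and a feasible slack $S$ with $XS=0$. The set of all KKT pairs is then $\Xopt\times\Sopt$.

\subsection{Endpoints and error bounds}

Let $\PR$ and $\PN$ be the orthogonal projectors onto $\cR:=\ran\cA^*$ and $\cN:=\ker\cA$, and put $X_b:=\cA^\dagger b$. For $\sigma>0$, the DR map is $Z\mapsto Z+\delta_\sigma(Z)$, where
\[
 \delta_\sigma(Z):=(X_b-\PR Z_+)+\PN(Z_--\sigma C).
\]
The two terms are orthogonal. The first vanishes exactly when $Z_+$ is feasible, and the second exactly when $Z_-/\sigma$ is a feasible slack. So the fixed points form the closed convex set $\Zopt=\Xopt-\sigma\Sopt$. Following \cite{Kan26}, we call them \emph{endpoints}. The \emph{stall cone} at an endpoint is $\cC(\bar Z):=\{H:\delta_\sigma'(\bar Z;H)=0\}$, and $T(\bar Z)$ denotes the tangent cone of $\Zopt$. The \emph{setwise error bound} asks for $c,t_0>0$ such that
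\begin{equation}\label{eq:setwise}
 \|\delta_\sigma(Z)\|\ge c\,\dist(Z,\Zopt)\qquad\text{whenever }\dist(Z,\Zopt)\le t_0 .
\end{equation}
We work with the following form:
\begin{equation}\label{eq:EB}
 \text{on each bounded set, }\ \dist(Z,\Zopt)\le K\|\delta_\sigma(Z)\|\ \text{ for some constant }K\ge1.\tag{EB}
\end{equation}
The two are equivalent when $\Zopt$ is compact, since the tube in \eqref{eq:setwise} is then bounded, and $\delta_\sigma$ is continuous and nonzero off $\Zopt$.

Multiplying $C$, $S$, and $\lambda$ by $\sigma$ reduces everything to $\sigma=1$. We do this in all proofs and write $\delta$ for $\delta_1$. For any endpoint $\bar Z=\bar X-\bar S$, with $(\bar X,\bar S)\in\Xopt\times\Sopt$, we then have
\begin{equation}\label{eq:centered}
 \delta(Z)=-\PR(Z_+-\bar X)+\PN(Z_--\bar S).
\end{equation}

\subsection{Three elementary lemmas}

\begin{lemma}[Residual identity]\label{lem:identity}
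For every $Z\in\Sym^N$ and every endpoint $\bar Z=\bar X-\bar S$,
\[
 \|\delta(Z)\|^2+\ip{Z_+}{\bar S}+\ip{\bar X}{Z_-}=\ip{\delta(Z)}{\bar Z-Z}.
\]
The three terms on the left are nonnegative, so each is at most $\|\delta(Z)\|\,\|Z-\bar Z\|$.
\end{lemma}
\begin{proof}
Put $E=Z_+-\bar X$ and $F=Z_--\bar S$. Then $\delta(Z)=-\PR E+\PN F$ and $\delta(Z)+Z-\bar Z=\PN E-\PR F$. The inner product of these two matrices is $\ip EF=-\ip{Z_+}{\bar S}-\ip{\bar X}{Z_-}$.
\end{proof}

\begin{lemma}[Mixing]\label{lem:mix}
Let $A\succeq0$ be nonzero, with smallest positive eigenvalue $\gamma$. Let $\cW\subseteq\Sym^N$ be an affine space that contains $A$ and whose members have range in $\ran A$. Then every $S\succeq0$ satisfies
\[
 \dist(S,\cW\cap\Sym^N_+)\le\bigl(1+\|S-A\|/\gamma\bigr)\dist(S,\cW).
\]
\end{lemma}
\begin{proof}
Let $W\in\cW$ be nearest to $S$, put $\eta=\|W-S\|$, and let $Q$ be the orthogonal projector onto $\ran A$. Since $W\succeq-\eta I$, we have $W=QWQ\succeq-\eta Q$. Also $A\succeq\gamma Q$. Hence $(\gamma W+\eta A)/(\gamma+\eta)$ is a PSD member of $\cW$, and its distance from $S$ is at most $\eta+\eta\|A-S\|/\gamma$.
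\end{proof}

The third lemma serves only to deduce statements about $\delta'$ from an error bound.

\begin{lemma}[Linearization]\label{lem:linear}
Every endpoint $\bar Z$ and direction $H$ satisfy $\|\delta'(\bar Z;H)\|\le\dist(H,T(\bar Z))$. If \eqref{eq:setwise} holds, then also $\|\delta'(\bar Z;H)\|\ge c\,\dist(H,T(\bar Z))$, and so $\cC(\bar Z)=T(\bar Z)$.
\end{lemma}
\begin{proof}
As $t\downarrow0$, the sets $(\Zopt-\bar Z)/t$ increase, and their union has closure $T(\bar Z)$. Hence $\dist(\bar Z+tH,\Zopt)/t\to\dist(H,T(\bar Z))$. Lemma~\ref{lem:identity} gives $\|\delta(Z)\|\le\dist(Z,\Zopt)$. Put $Z=\bar Z+tH$ in this inequality and in \eqref{eq:setwise}, divide by $t$, and let $t\downarrow0$.
\end{proof}

\section{The Boolean Error Bound}\label{sec:boolean}

\begin{theorem}[Explicit error bound]\label{thm:eb}
Under Assumption~\ref{ass:main}, let $\gamma$ be the smallest positive eigenvalue of $\Ssc$. Fix $\sigma>0$ and put $\Zsc:=X_\star-\sigma\Ssc$. Then every $Z\in\Sym^N$ satisfies
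\[
 \dist(Z,\Zopt)\le N\bigl(3+\|Z\|\bigr)\Bigl(1+\frac{\|Z-\Zsc\|}{\sigma\gamma}\Bigr)^2\,\|\delta_\sigma(Z)\|.
\]
In particular, \eqref{eq:EB} holds.
\end{theorem}

\begin{proof}
Take $\sigma=1$. Conjugation by $\Diag(u)$ preserves norms, diagonals, and the PSD cone, so we may assume that $u$ is the all-ones vector. Put
\[
 X=Z_+,\qquad S=Z_-,\qquad \eps=\|\delta(Z)\|,\qquad \kappa=1+\|Z-\Zsc\|/\gamma .
\]
Both $\PR(X-X_\star)$ and $\PN(S-C)$ have norm at most $\eps$. By the unit-diagonal hypothesis, every matrix in $\cN$ has zero diagonal. Equivalently, $\cR$ contains all diagonal matrices.

\emph{Step 1: $X$ is close to $X_\star$.}
The vector $h$ with entries $h_i=X_{ii}-1$ is the diagonal of $\PR(X-X_\star)$, so $\|h\|\le\eps$. Write
\[
 X_{ij}-1=\tfrac12(h_i+h_j)-D_{ij},\qquad D_{ij}:=\tfrac12(X_{ii}+X_{jj})-X_{ij}.
\]
Every $D_{ij}$ is nonnegative because $X\succeq0$. Using $\Ssc\succeq\gamma(I-uu^\top/N)$ and then Lemma~\ref{lem:identity} at $\Zsc$, we get
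\[
 \|D\|\le\sum_{i,j}D_{ij}=\ip X{NI-uu^\top}\le\frac N\gamma\ip X{\Ssc}\le N(\kappa-1)\eps .
\]
Therefore $\|X-X_\star\|\le\sqrt N\|h\|+\|D\|\le N\kappa\eps$.

\emph{Step 2: $Su$ is small.}
Since $SX=0$,
\[
 \sqrt N\,\|Su\|=\|SX_\star\|=\|S(X_\star-X)\|\le\|Z\|\,N\kappa\eps .
\]

\emph{Step 3: $S$ is close to an optimal certificate.}
Let $\cW=\{W\in C+\cR:Wu=0\}$. This affine space contains $\Ssc$. Its PSD members are feasible slacks complementary to $X_\star$, so they lie in $\Sopt$. The matrix $S'=S-\PN(S-C)$ lies in $C+\cR$, within $\eps$ of $S$. Since $\cR$ contains the diagonal matrices, $S'-\Diag(S'u)\in\cW$. By Step 2,
\[
 \dist(S,\cW)\le\eps+\|S'u\|\le\eps+\sqrt N\eps+\|Su\|\le\sqrt N\,(2+\|Z\|)\,\kappa\eps .
\]
As $\|S-\Ssc\|\le\|Z-\Zsc\|$, Lemma~\ref{lem:mix} with $A=\Ssc$ gives $\dist(S,\Sopt)\le\sqrt N(2+\|Z\|)\kappa^2\eps$. Finally,
\[
 \dist(Z,\Zopt)\le\|X-X_\star\|+\dist(S,\Sopt)\le N(3+\|Z\|)\kappa^2\eps.\qedhere
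\]
\end{proof}

\begin{corollary}[The deterministic theorem]\label{cor:boolean}
Let the order-$d$ Boolean relaxation have a unique rank-one optimum and a strictly complementary certificate. Then for each $\sigma>0$, both \eqref{eq:EB} and the setwise bound \eqref{eq:setwise} hold, and $\cC(\bar Z)=T(\bar Z)$ for all $\bar Z\in\Zopt$.
\end{corollary}
\begin{proof}
By \S\ref{sec:setup}, Assumption~\ref{ass:main} holds and $\Zopt$ is compact. Apply Theorem~\ref{thm:eb} and Lemma~\ref{lem:linear}.
\end{proof}

\begin{remark}[Indexing by all monomials]\label{rem:redundant}
On the cube, the vector of all monomials of degree at most $d$ is $Jb_d(x)$, where the injective matrix $J$ repeats coordinates. The relaxation indexed by these monomials has affine space $\{JXJ^\top:\cA X=b\}$, again with unit diagonal, and a cost $\widetilde C$ for which we may take $C=J^\top\widetilde CJ$. Put $\widetilde S=(J^\dagger)^\top\Ssc J^\dagger+I-JJ^\dagger\succeq0$. This is a feasible slack because $J^\top\widetilde SJ=\Ssc$, and its kernel is spanned by the sign vector $Ju$. So Assumption~\ref{ass:main} passes to the larger SDP, written with independent equations. Theorem~\ref{thm:eb} and the rates below therefore apply to it.
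\end{remark}

\section{Rates for Splitting Methods}\label{sec:algorithms}

This section assumes only the setting of \S\ref{sec:residual} and \eqref{eq:EB}. In particular, it applies under the hypotheses of Corollary~\ref{cor:boolean}. We use the standard Fej\'er argument.

\begin{lemma}[Linear rate]\label{lem:rate}
Let $\Omega$ be a nonempty closed subset of a Euclidean space, and let $0<\theta\le1$. Suppose that
\[
 \|w^{k+1}-\bar w\|^2\le\|w^k-\bar w\|^2-\theta\dist(w^k,\Omega)^2\qquad(k\ge0,\ \bar w\in\Omega).
\]
Put $\rho=\sqrt{1-\theta}$. Then $\dist(w^{k+1},\Omega)\le\rho\dist(w^k,\Omega)$, and there is $w^\infty\in\Omega$ with $\|w^k-w^\infty\|\le2\rho^k\dist(w^0,\Omega)$.
\end{lemma}
\begin{proof}
Taking $\bar w$ nearest to $w^k$ gives the first claim. From step $k$ on, the sequence stays within $\dist(w^k,\Omega)\le\rho^k\dist(w^0,\Omega)$ of this $\bar w$. So it is Cauchy, and the second claim follows.
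\end{proof}

The two conclusions are called Q-linear contraction of the distance and R-linear convergence of the iterates.

\paragraph{ADMM and sGS--ADMM.}
Put $\Lambda(X,S):=(\cA\cA^*)^{-1}\bigl(\sigma^{-1}(b-\cA X)-\cA(S-C)\bigr)$. With penalty $\sigma$ and multiplier step $\tau$, the two methods are
\begin{align*}
 S^{k+1}&=\bigl(C-\cA^*\Lambda(X^k,S^k)-\sigma^{-1}X^k\bigr)_+,\qquad \lambda^{k+1}=\Lambda(X^k,S^j),\\
 X^{k+1}&=X^k+\tau\sigma(\cA^*\lambda^{k+1}+S^{k+1}-C),
\end{align*}
where $j=k$ for ADMM and $j=k+1$ for sGS--ADMM. The \emph{shadow} of the iteration \cite{KY26} is $Z^k:=\PN(X^k-\sigma C)+X_b-\sigma\PR S^k$. For a positive definite operator $\mathsf G$, write $\|w\|_{\mathsf G}^2=\ip w{\mathsf Gw}$.

\begin{corollary}[ADMM and sGS--ADMM]\label{cor:admm}
Assume \eqref{eq:EB} and let $0<\tau<2$. From any start, the distance from $Z^k$ to $\Zopt$ contracts Q-linearly in the metric $\mathsf G=\PR+\tau^{-1}\PN$. Moreover, $Z^k$ converges R-linearly to an endpoint, and $(X^k,\lambda^k,S^k)$ converges R-linearly to a primal--dual solution.
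\end{corollary}
\begin{proof}
Take $\sigma=1$. Then $\cA^*\Lambda(X,S)=X_b-\PR(X+S-C)$, so $S^{k+1}=(-Z^k)_+=Z^k_-$. For both methods,
\[
 \PN(Z^{k+1}-Z^k)=\tau\PN(Z^k_--C),\qquad
 \PR(Z^{k+1}-Z^k)=X_b-\PR(Z^k_-+Z^k)=X_b-\PR Z^k_+ .
\]
That is, $Z^{k+1}=Z^k+\mathsf G^{-1}\delta(Z^k)$. For every endpoint $\bar Z$, Lemma~\ref{lem:identity} gives $\ip{\delta(Z^k)}{Z^k-\bar Z}\le-\|\delta(Z^k)\|^2$. Expanding the square,
\[
 \|Z^{k+1}-\bar Z\|_{\mathsf G}^2\le\|Z^k-\bar Z\|_{\mathsf G}^2-\bigl(2-\max\{1,\tau\}\bigr)\|\delta(Z^k)\|^2 .
\]
So the orbit is bounded, and \eqref{eq:EB} holds along it with one constant $K$. Lemma~\ref{lem:rate} applies in the metric $\mathsf G$ with $\theta=\min\{\tau,2-\tau\}/K^2$. Let $\bar X-\bar S$ be the limit of $Z^k$.

It follows that $S^{k+1}=Z^k_-\to\bar S$ and $\PN X^k=\PN(Z^k+C)\to\PN\bar X$ R-linearly. The other component of $X^k$ satisfies
\[
 \PR X^{k+1}-X_b=(1-\tau)(\PR X^k-X_b)+\tau\PR(S^{k+1}-S^j).
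\]
Here $|1-\tau|<1$ and the last term decays geometrically, so $\PR X^k\to X_b=\PR\bar X$ R-linearly. Finally, $\lambda^k\to\bar\lambda:=\Lambda(\bar X,\bar S)$ R-linearly, and $\cA^*\bar\lambda=C-\bar S$.
\end{proof}

\begin{remark}[An explicit rate]
For the Boolean relaxation with $\tau=1$, put $R=\|Z^0-\Zsc\|$ and $\Delta=\tr\Ssc=f_\emptyset-\OPT(f)$, where $f_\emptyset$ is the constant coefficient. The orbit stays within $R$ of $\Zsc$, and $\|\Zsc\|\le N+\sigma\Delta$. So for all $k\ge0$,
\[
 \dist(Z^k,\Zopt)\le R\,e^{-k/(2K^2)},\qquad K=N(3+N+\sigma\Delta+R)\Bigl(1+\frac R{\sigma\gamma}\Bigr)^2 .
\]
\end{remark}

\paragraph{PDHG.}
With steps $\eta_x,\eta_y>0$, PDHG \cite{CP11} sends $w=(X,\lambda)$ to $w'=(X',\lambda')$, where
\[
 X'=\bigl(X-\eta_x(C-\cA^*\lambda)\bigr)_+,\qquad
 \lambda'=\lambda+\eta_y\bigl(b-\cA(2X'-X)\bigr).
\]
Its fixed points form the set $\cW_\star$ of primal--dual solutions $(\bar X,\bar\lambda)$. The operator
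\[
 \mathsf G(X,\lambda):=(\eta_x^{-1}X+\cA^*\lambda,\ \cA X+\eta_y^{-1}\lambda)
\]
is self-adjoint, and it is positive definite when $\eta_x\eta_y\|\cA\|_{\mathrm{op}}^2<1$.

\begin{corollary}[PDHG]\label{cor:pdhg}
Assume \eqref{eq:EB} for $\sigma=\eta_x$, and let $\eta_x\eta_y\|\cA\|_{\mathrm{op}}^2<1$. From any start, the distance to $\cW_\star$ contracts Q-linearly in the metric $\mathsf G$. The iterates converge R-linearly to a point of $\cW_\star$, and the slacks $C-\cA^*\lambda^k$ converge R-linearly.
\end{corollary}
\begin{proof}
Multiplying $C$ and $\lambda$ by $\eta_x$ turns the steps into $(1,\eta_x\eta_y)$ and rescales the metric by a constant. So take $\eta_x=1$. Put $Z=X+\cA^*\lambda-C$, so that $X'=Z_+$. Substitution shows that the step measures infeasibility:
\[
 (F,r):=\mathsf G(w'-w)=(Z_-+\cA^*\lambda'-C,\ b-\cA Z_+).
\]
For $\bar w=(\bar X,\bar\lambda)\in\cW_\star$ with slack $\bar S$, this reads
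\begin{equation}\label{eq:pdhg}
 F=Z_--\bar S+\cA^*(\lambda'-\bar\lambda),\qquad r=-\cA(Z_+-\bar X).
\end{equation}
Hence $\ip{\mathsf G(w'-w)}{w'-\bar w}=\ip{Z_--\bar S}{Z_+-\bar X}\le0$, which gives
\[
 \|w'-\bar w\|_{\mathsf G}^2\le\|w-\bar w\|_{\mathsf G}^2-s^2,\qquad s:=\|w'-w\|_{\mathsf G}.
\]
So $w$ and $Z$ stay bounded along the orbit. Now $\delta(Z)=\cA^\dagger r+\PN F=O(s)$, with constants uniform along the orbit. By \eqref{eq:EB}, we can choose $\bar w$ so that $Z_+-\bar X$ and $Z_--\bar S$ are $O(s)$. Then $\lambda'-\bar\lambda=O(s)$ by \eqref{eq:pdhg}, since $\cA^*$ is injective. Thus $\dist(w,\cW_\star)\le\|w-w'\|+\|w'-\bar w\|=O(s)$, and Lemma~\ref{lem:rate} applies.
\end{proof}

\section{Generic Objectives}\label{sec:generic}

Let $\mathcal P_n$ be the $2^n$-dimensional space of multilinear polynomials, which is the space of all real functions on the cube. We use two groups of textbook facts. For a convex set $\cK$ and a linear map $L$, the set $\ri\cK$ is dense in $\cl\cK$, and $\ri L(\cK)=L(\ri\cK)$ \cite[Theorems~6.3 and~6.6]{Roc70}. Finite Boolean operations, linear images, closures, and relative interiors preserve semialgebraic sets, and a semialgebraic set with empty interior has lower dimension than the ambient space, hence measure zero \cite[Chapter~2]{BCR98}.

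\begin{theorem}[Genericity]\label{thm:generic}
There is an open dense semialgebraic set $\mathcal G\subseteq\mathcal P_n$, with complement of dimension less than $2^n$, such that the following holds for each $f\in\mathcal G$. The Boolean minimizer $a$ is unique, and the exact orders form a nonempty interval $d_\star(f)\le d\le n$. At each of these orders, $b_d(a)b_d(a)^\top$ is the only optimum and some optimal certificate has rank $N-1$. Hence Corollaries~\ref{cor:boolean}, \ref{cor:admm}, and~\ref{cor:pdhg} apply at all of them.
\end{theorem}

In particular, on $\mathcal G$ the first exact order is also the first uniquely rank-one exact order, which is how $d_\star(f)$ is defined in \cite{Kan26}.

\begin{proof}
For $a\in\{\pm1\}^n$ and $1\le d\le n$, consider the convex semialgebraic cone
\[
 \cK_{a,d}:=\{c+b_d^\top Sb_d:\ c\in\R,\ S\succeq0,\ Sb_d(a)=0\}\subseteq\mathcal P_n .
\]
It is a linear image of the product of $\R$ with the PSD cone on $b_d(a)^\perp$. So each point of $\ri\cK_{a,d}$ has a representation with $\ker S=\R\,b_d(a)$. The set $\rb\cK_{a,d}$ is closed and semialgebraic. It has empty interior because $\ri\cK_{a,d}$ is dense in $\cl\cK_{a,d}$. Let $\mathcal G$ be the complement of the union of these finitely many relative boundaries. It is open, dense, and semialgebraic, and its complement has lower dimension.

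Let $f\in\mathcal G$, and let $a$ be a minimizer. Order $n$ is exact by \eqref{eq:sos}, since $f-f(a)$ is the square of a function on the cube. Exactness passes from $d$ to $d+1$, since a certificate can be padded with zeros. So the exact orders form an interval ending at $n$.

Let $d$ be exact and put $u=b_d(a)$. An optimal certificate represents $f-f(a)$, so it annihilates $u$. Thus $f\in\cK_{a,d}$, and $f\in\ri\cK_{a,d}$ by the choice of $\mathcal G$. By \eqref{eq:sos}, there is a feasible slack $S$ with $\ker S=\R u$. It is complementary to $uu^\top$, hence optimal. Any optimal $X$ has $XS=0$ and unit diagonal, so $X=uu^\top$. In particular, any minimizer $a'$ has $b_d(a')b_d(a')^\top=uu^\top$, and the row indexed by $\emptyset$ gives $a'=a$.
\end{proof}

\section{Conclusion}

The error bound behind benign degeneracy uses a single feature of the Boolean constraints, namely the unit diagonal. It prevents cancellation in the primal error, and it leaves the diagonal of the certificate free for a correction. The only spectral gap that enters is that of one fixed certificate, so certificates of lower rank need no separate analysis.

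\paragraph{Limitations.}
The constants depend on $\gamma$, which can be arbitrarily small, and we have not optimized them. As in \cite{Kan26}, the algorithms use exact steps and fixed parameters. The constants in Appendix~\ref{app:rigidity} are not explicit.

\paragraph{Open problems.}
We do not know the best powers of $N$ and $1/\gamma$ in Theorem~\ref{thm:eb}. A lower bound on $\gamma$ for random exact instances would turn the explicit rate into an average-case iteration bound.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Kang's proof.}
The closest work is \cite{Kan26}, whose statements and terminology we follow. We know of no other proof of its main theorem. Several of its ideas reappear here: fixing one strictly complementary anchor, exploiting the constant diagonal, and bounding complementarity gaps by the residual. There the diagonal is used to compute the kernel of a linearized residual, whereas we apply it to $Z_+$ itself. Lemma~\ref{lem:key} below recasts the secant estimates of that paper, including its PSD product inequality, as a direct bound. Lemma~\ref{lem:mix} takes the place of its normal-cone analysis.

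\paragraph{Error bounds with nonunique multipliers.}
Local KKT error bounds for SDPs with several multipliers were obtained under second-order or noncriticality conditions in \cite{CST16,ZZ18,LP18}; see \cite{ZD26} for recent progress. Liu and Pan \cite{LP18} split such a bound into a Lipschitz estimate for the primal point and calmness of the multiplier map, for which they give a relative-interior condition. The proof of Theorem~\ref{thm:eb} has the same two parts, and we do not claim this division as new. The unit diagonal lets us do both parts by hand, at every point. Ding and Udell \cite{DU20} give an elementary treatment of the square-root bounds that strict complementarity yields for general SDPs.

\paragraph{Sources of the elementary steps.}
Lemma~\ref{lem:identity} is the computation behind firm nonexpansiveness of the DR map \cite{EB92}. Lemma~\ref{lem:mix} is Robinson's Slater-point argument \cite{Rob75}, applied on a face of the PSD cone. Trading a one-signed entrywise error for a trace, as in Step 1, is familiar from SDPs for block models; compare \cite{FC17}. The correction $S'-\Diag(S'u)$ is the usual Laplacian construction of dual certificates in synchronization \cite{BBS14}. The link between strict complementarity and relative interiors of normal cones, which underlies \S\ref{sec:generic}, appears in \cite{dCST13}. Henrion \cite{Hen24} describes the exact objectives as a union of semidefinite representable cones.

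\paragraph{Splitting methods.}
Deriving rates from an error bound and Fej\'er monotonicity is standard \cite{BC17}. The common shadow of ADMM and sGS--ADMM is from \cite{KY26}, and the PDHG metric comes from the proximal-point view of \cite{HY12}. Ding and Yang \cite{DY26} handle singular limits differently, by modifying PDHG so that it selects a strictly complementary solution.

\section{A Short Proof of the Rigidity Theorem}\label{app:rigidity}

We return to the general setting of \S\ref{sec:residual}. Assume that $\Xopt$ and $\Sopt$ are compact, and that there is a KKT pair of nonzero matrices with $\Xsc+\Ssc\succ0$. Let $P_U$ and $P_V$ be the orthogonal projectors onto $U=\ran\Xsc$ and $V=\ran\Ssc=U^\perp$. Put
\[
 \cM=\{E\in\cN:\ran E\subseteq U\},\qquad \cL=\{F\in\cR:\ran F\subseteq V\},\qquad \cD=\cM\oplus\cL .
\]
For $\bar S\in\Sopt$ and $\bar X\in\Xopt$, consider the identities
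\begin{align}
 \{E\in\cN:\ P_VEP_V=0,\ E\bar S=0\}&=\cM,\label{eq:idP}\\
 \{F\in\cR:\ P_UFP_U=0,\ \bar XF=0\}&=\cL.\label{eq:idD}
\end{align}

\begin{theorem}[{Rigidity; \cite[Theorem~3.2]{Kan26}}]\label{thm:rigidity}
The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item For some $\mu>0$, we have $\|\delta_\sigma'(\bar Z;H)\|\ge\mu\|H\|$ for all $\bar Z\in\ri\Zopt$ and $H\perp\cD$.
\item Identity \eqref{eq:idP} holds on $\rb\Sopt$, and identity \eqref{eq:idD} holds on $\rb\Xopt$.
\item The setwise error bound \eqref{eq:setwise} holds.
\item For some $\mu>0$, we have $\|\delta_\sigma'(\bar Z;H)\|\ge\mu\|H\|$ for all $\bar Z\in\Zopt$ and all $H$ normal to $\Zopt$ at $\bar Z$.
\item $\cC(\bar Z)=T(\bar Z)$ for all $\bar Z\in\rb\Zopt$.
\end{enumerate}
The equalities in \textup{(ii)} and \textup{(v)} always hold at relative-interior points. Since \textup{(ii)} does not involve $\sigma$, the conditions hold either for all $\sigma>0$ or for none.
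\end{theorem}

Each condition therefore gives \eqref{eq:EB}, and with it the rates of \S\ref{sec:algorithms}.

\paragraph{Symmetry and geometry.}
Take $\sigma=1$. By \eqref{eq:centered}, exchanging $(\Xsc,\cN)$ with $(\Ssc,\cR)$ replaces $\delta(Z)$ by $-\delta(-Z)$. It swaps \eqref{eq:idP} with \eqref{eq:idD} and preserves (i)--(v). So each argument needs to be given on one side only.

Complementarity with the anchors gives
\[
 \Xopt=(\Xsc+\cM)\cap\Sym^N_+,\qquad \Sopt=(\Ssc+\cL)\cap\Sym^N_+ .
\]
Each anchor is positive definite on its range. So the anchors are relative-interior points, and the two sets have direction spaces $\cM$ and $\cL$. Since $\cM\perp\cL$, the set $\Zopt$ is an isometric copy of $\Xopt\times\Sopt$. It has direction space $\cD$, and $\ri\Zopt=\ri\Xopt-\ri\Sopt$.

The inclusion $\supseteq$ in \eqref{eq:idP} is always true. If $\bar S\in\ri\Sopt$, then $\bar S$ dominates a positive multiple of $\Ssc$, so $\ran\bar S=V$. In that case $E\bar S=0$ forces $\ran E\subseteq U$. Thus \eqref{eq:idP} holds on $\ri\Sopt$, and by symmetry \eqref{eq:idD} holds on $\ri\Xopt$.

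\begin{lemma}\label{lem:key}
Let $\mathcal Y$ be a compact set of endpoints $\bar X-\bar S$ at which \eqref{eq:idP} and \eqref{eq:idD} hold. There is a constant $K$ such that
\[
 \dist(Z,\Zopt)^2\le K\,\|\delta(Z)\|\,\|Z-\bar Z\|\qquad(\bar Z\in\mathcal Y,\ \|Z-\bar Z\|\le1).
\]
\end{lemma}
\begin{proof}
Put $\eps=\|\delta(Z)\|$ and $t=\|Z-\bar Z\|$, so that $\eps\le t$ by Lemma~\ref{lem:identity}. All implied constants are uniform in $Z$ and $\bar Z$. By \eqref{eq:idP}, the seminorm
\[
 E\mapsto\|\PR E\|+\|P_VEP_V\|+\|E\bar S\|
\]
has kernel $\cM$. By compactness, it has a positive lower bound over all $\bar Z\in\mathcal Y$ and all unit $E\perp\cM$. So it dominates a fixed positive multiple of $\dist(E,\cM)$.

Take $E=Z_+-\Xsc$. The first term is at most $\eps$. The second is at most $\tr(P_VZ_+P_V)=O(\ip{Z_+}{\Ssc})=O(\eps)$, by Lemma~\ref{lem:identity} at $\Xsc-\Ssc$. For the third, the same lemma at $\bar Z$ gives
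\[
 \|E\bar S\|^2=\|Z_+\bar S\|^2\le\|Z_+\|_{\mathrm{op}}\|\bar S\|_{\mathrm{op}}\,\|Z_+^{1/2}\bar S^{1/2}\|^2=O(\ip{Z_+}{\bar S})=O(\eps t).
\]
Hence $\dist(Z_+,\Xsc+\cM)=O(\sqrt{\eps t})$, and Lemma~\ref{lem:mix} gives $\dist(Z_+,\Xopt)=O(\sqrt{\eps t})$. By symmetry, $\dist(Z_-,\Sopt)=O(\sqrt{\eps t})$. Add the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
\emph{Interior endpoints.} For $\bar Z\in\ri\Zopt$, apply Lemma~\ref{lem:key} with $\mathcal Y=\{\bar Z\}$. Each $H\in\cC(\bar Z)$ then has $\dist(\bar Z+tH,\Zopt)=o(t)$, so $H\in T(\bar Z)$. Lemma~\ref{lem:linear} gives the reverse inclusion. Thus $\cC(\bar Z)=T(\bar Z)=\cD$.

\emph{(ii) implies (iii).} Apply Lemma~\ref{lem:key} with $\mathcal Y=\Zopt$ and with $\bar Z$ nearest to $Z$.

\emph{(iii) implies (iv) and (v).} This is Lemma~\ref{lem:linear}, since a normal $H$ has $\dist(H,T(\bar Z))=\|H\|$.

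\emph{(iv) implies (i).} Every $H\perp\cD$ is normal to $\Zopt$.

\emph{Each of (i) and (v) implies (ii).} Let $\bar S\in\rb\Sopt$, and let $E$ belong to the left side of \eqref{eq:idP}. It suffices to show that $E\in\cD$, because $P_VEP_V=0$ then forces $E\in\cM$. The matrix $B=(I-\frac12P_U)E\Xsc^\dagger$ satisfies
\[
 B\Xsc+\Xsc B^\top=E-P_VEP_V=E,\qquad \bar SB=0 .
\]
For $S\in\Sopt$, put $W_S=B^\top S+SB$, so that $W_{\bar S}=0$. The matrices
\[
 X_t=e^{tB}\Xsc e^{tB^\top}=\Xsc+tE+O(t^2),\qquad
 S_t=e^{-tB^\top}Se^{-tB}=S-tW_S+O(t^2)
\]
are PSD and satisfy $X_tS_t=0$. So they are the positive and negative parts of $X_t-S_t$. By \eqref{eq:centered} and $\PR E=0$, we get $\delta(X_t-S_t)=-t\PN W_S+O(t^2)$. As $\delta$ is Lipschitz,
\begin{equation}\label{eq:curve}
 \delta'(\Xsc-S;\,E+W_S)=-\PN W_S .
\end{equation}

Under (v), take $S=\bar S$. Then $E$ is a stall direction at $\Xsc-\bar S\in\rb\Zopt$, so it is tangent and lies in $\cD$.

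Under (i), take $S\in\ri\Sopt$. The endpoint $\Xsc-S$ is nonsingular and lies in $\ri\Zopt$. The derivative of $\delta$ there is therefore linear and vanishes on $\cD$. So (i) and \eqref{eq:curve} give $\mu\dist(E+W_S,\cD)\le\|W_S\|$. Letting $S\to\bar S$ yields $E\in\cD$.

This proves \eqref{eq:idP}, and \eqref{eq:idD} follows by symmetry.
\end{proof}

\end{document}
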